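\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A Direct Proof of Rate Transfer for\\ Learn-Then-Differentiate Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learn-then-differentiate (LTD) estimators obtain sensitivities from the derivatives of a fitted surrogate. Lin, Zhang and Hong showed that a convergence rate for the surrogate implies one for its derivatives, by appealing to the Gagliardo--Nirenberg inequalities. We prove their theorem directly from calculus. The proof averages the derivative along segments that lead toward a random interior point and takes one finite difference of this average. It covers all dimensions, derivative orders and $L_p$ norms at once, with no induction, polynomial approximation or separate treatment of the boundary. The same identity gives their uniform and pointwise rates.
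\end{abstract}

\section{Introduction}
\label{sec:intro}

Simulation is often used to learn how performance responds to a parameter, such as a service rate, a reorder level or an asset price. When the simulator is a black box, one can fit a surrogate $\widehat J_n$ to the expected performance $J$ and report the derivatives of the fit. \citet{lin2026} call this strategy \emph{learn-then-differentiate} (LTD).

Its statistical justification is a rate-transfer theorem. If the fitting error has order $a_n$ and the derivatives of order $\beta$ stay bounded, then the error in the derivatives of order $r$ has order $a_n^{(\beta-r)/\beta}$. An early result of this type is due to \citet{yatracos1989}. The version in \citet[Theorem~2]{lin2026} is the source of their guarantees for five learning methods. Its proof applies the interpolation inequality of \citet{gagliardo1959} and \citet{nirenberg1959} to $\widehat J_n-J$, so all of the analysis lies in the cited inequality.

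This paper asks how little analysis the theorem needs. Our answer uses the two classical ways to differentiate an expectation \citep{glasserman2004}. Move the query point a fraction $t$ of the way toward a random interior point, and let $u(t)$ be the expected derivative at the new location. Differentiating the \emph{density} bounds $u$ by the function itself. Differentiating the \emph{path} bounds $u^{(\beta-r)}$ by the derivatives of order $\beta$. A finite difference then recovers $u(0)$, which is the quantity of interest.

The paper makes two contributions.
\begin{enumerate}
\item \textit{A short and complete proof.} We obtain the theorem from one identity and one change of variables. No interpolation, embedding, extension or compactness theorem is used. The proof allows weak derivatives, any $1\le p\le\infty$, and any convex parameter set.
\item \textit{Uniform rates from the same identity.} Both parts of \citet[Corollary~1]{lin2026}, which pass from $L_2$ accuracy to uniform derivative accuracy, follow by changing variables in the random point instead of the query point.
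\end{enumerate}
The inequalities we reach are classical, and so is each individual tool. What we offer is the shorter route to them.

Section~\ref{sec:foundations} fixes notation and reviews the known proofs. Section~\ref{sec:proof} gives the new argument and identifies its closest predecessors. Section~\ref{sec:conclusion} concludes.

\section{Foundations}
\label{sec:foundations}

\subsection{Setting and Notation}

Let $\Theta\subset\mathbb R^d$ be compact and convex, with nonempty interior $\Theta^\circ$. This includes the hyperrectangles of \citet{lin2026}. As in that paper, derivatives are weak derivatives on $\Theta^\circ$, and
\[
\|D^{(k)}f\|_p=\max_{|\gamma|=k}\|D^\gamma f\|_{L_p(\Theta)}.
\]
The norm $\|\cdot\|_\infty$ is the essential supremum, which is the ordinary supremum for continuous functions. We fix integers $0\le r<\beta$ and put $m=\beta-r$. The letter $C$ denotes a constant that depends only on $\Theta$ and $\beta$.

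Beyond calculus, we use H\"older's inequality, Minkowski's integral inequality, and the basic property of mollifiers. The last says that if $f$ and a weak derivative $D^\gamma f$ are integrable, then the standard mollifications $f_\varepsilon$ satisfy $f_\varepsilon\to f$ and $D^\gamma f_\varepsilon\to D^\gamma f$ in $L_1(K)$ for each compact $K\subset\Theta^\circ$.

\subsection{Limitations of Existing Proofs}
\label{subsec:existing}

The theorem needs an interpolation inequality that holds for all orders, for mixed derivatives, and up to the boundary. The proofs known to us fall into three classes.

The first class starts from one variable with $r=1$ and $\beta=2$. It integrates over lines or cones to reach $d$ variables, and reaches the other orders by induction. This is the route of \citet{nirenberg1959} and \citet[Chapter~5]{adams2003}; \citet{fiorenza2021} give a detailed account on $\mathbb R^d$. \citet{castro2026} recently gave four simple proofs of the starting case for compactly supported functions. These shorten the first stage, but the induction and the boundary remain.

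The second class imports a stronger theorem. On $\mathbb R^d$, the Fourier transform settles $p=2$ and Kolmogorov's inequality leads to the other exponents; see the review by \citet{rainer2023}. Transferring these results to all of $\Theta$ calls for an extension operator. Alternatively, on a box one can combine Rellich's compactness theorem with subdivision and scaling.

The third class compares the function locally with a polynomial. One version uses a Taylor polynomial and an inverse inequality that bounds the derivatives of a polynomial by its size; \citet[Appendix~B]{colding2015} give a short interior estimate of this kind. Another uses Sobolev's integral representation \citep{burenkov1998}, which also yields pointwise inequalities in terms of maximal functions \citep{kalamajska1994,mazya1999}. These arguments handle all orders together. They need an estimate for the polynomial part, and the local neighborhoods must be fitted inside $\Theta$ at every scale.

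\section{A Direct Proof of Rate Transfer}
\label{sec:proof}

\subsection{Differentiating an Average in Two Ways}

Fix a smooth probability density $\varphi$ with compact support in $\Theta^\circ$, and a multi-index $\alpha$ with $|\alpha|=r$. For $\theta\in\Theta$ and $0<t\le1/2$, define
\begin{align*}
U_tf(\theta)&=(-t)^{-r}\int_\Theta D^\alpha\varphi(y)\,f\bigl(\theta+t(y-\theta)\bigr)\,dy,\\
V_tf(\theta)&=\sum_{|\gamma|=m}\frac{m!}{\gamma!}\int_\Theta\varphi(y)\,(y-\theta)^\gamma\,(D^{\alpha+\gamma}f)\bigl(\theta+t(y-\theta)\bigr)\,dy.
\end{align*}
By convexity, every argument $\theta+t(y-\theta)$ lies in $\Theta$. The first expression involves only $f$, and the second only its derivatives of order $\beta$.

\begin{lemma}
\label{lem:main}
Let $1\le p\le\infty$ and $0<h\le1/(2m)$. If $\|f\|_p$ and $\|D^{(\beta)}f\|_p$ are finite, then $D^\alpha f$ exists and, almost everywhere,
\begin{equation}
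D^\alpha f=\sum_{k=1}^m(-1)^{k+1}\binom mk U_{kh}f
+(-1)^m\int_{[0,h]^m}V_{t_1+\dots+t_m}f\;dt_1\cdots dt_m.
\label{eq:identity}
\end{equation}
Moreover,
\begin{equation}
\|D^\alpha f\|_p\le C\bigl(h^{-r}\|f\|_p+h^{m}\|D^{(\beta)}f\|_p\bigr).
\label{eq:bound}
\end{equation}
\end{lemma}

\begin{proof}
\textit{The identity.} Suppose first that $f\in C^\beta(\Theta)$. Fix $\theta\in\Theta^\circ$ and set
\[
u(t)=\int_\Theta\varphi(y)\,(D^\alpha f)\bigl(\theta+t(y-\theta)\bigr)\,dy,
\qquad 0\le t\le1/2.
\]
Then $u(0)=D^\alpha f(\theta)$. For $t>0$, we have
$D_y^\alpha[f(\theta+t(y-\theta))]=t^r(D^\alpha f)(\theta+t(y-\theta))$,
so integration by parts in $y$ gives $u(t)=U_tf(\theta)$. Differentiation under the integral sign gives $u^{(m)}(t)=V_tf(\theta)$. Finally, $m$ applications of the fundamental theorem of calculus give
\[
\sum_{k=0}^m(-1)^{m-k}\binom mk u(kh)=\int_{[0,h]^m}u^{(m)}(t_1+\dots+t_m)\,dt_1\cdots dt_m.
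\]
Solving for $u(0)$ yields \eqref{eq:identity}.

\textit{The bound.} For fixed $y\in\Theta$ and $t\le1/2$, the affine map $\theta\mapsto\theta+t(y-\theta)$ sends $\Theta$ into itself and has Jacobian $(1-t)^d\ge2^{-d}$. Composition with it therefore multiplies an $L_p$ norm by at most $2^{d/p}$. By Minkowski's integral inequality, for every $f$ as in the statement,
\begin{equation}
\|U_tf\|_p\le2^{d/p}\,\|D^\alpha\varphi\|_1\,t^{-r}\|f\|_p,
\qquad
\|V_tf\|_p\le2^{d/p}\,(d\operatorname{diam}\Theta)^m\,\|D^{(\beta)}f\|_p.
\label{eq:UV}
\end{equation}
Thus \eqref{eq:identity} implies \eqref{eq:bound}.

\textit{Weak derivatives.} It remains to extend \eqref{eq:identity} to general $f$. Let $K\subset\Theta^\circ$ be a compact convex set whose interior contains the support of $\varphi$. The two steps above apply with $K$ in place of $\Theta$, so \eqref{eq:identity} holds on $K$ for the mollifications $f_\varepsilon$ when $\varepsilon$ is small. By \eqref{eq:UV} on $K$ with $p=1$, applied to $f_\varepsilon-f$, the functions $D^\alpha f_\varepsilon$ converge in $L_1(K)$ to the right side of \eqref{eq:identity}. Since also $f_\varepsilon\to f$ in $L_1(K)$, that right side is the weak derivative $D^\alpha f$ in the interior of $K$. Every compact subset of $\Theta^\circ$ lies in the interior of some such $K$, which completes the proof.
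\end{proof}

For a gradient with $\beta=2$, the identity reads $D^\alpha f=U_hf-\int_0^hV_tf\,dt$. Higher orders only replace the first difference of $u$ by its $m$th difference.

\subsection{From Surface Rates to Derivative Rates}

With $\Theta$ a hyperrectangle and $p\in\{2,\infty\}$, the following is Theorem~2 of \citet{lin2026}.

\begin{theorem}
\label{thm:main}
Let $1\le p\le\infty$ and $J\in C^\beta(\Theta)$, and let $a_n>0$ be deterministic with $a_n\to0$. If
\[
\|\widehat J_n-J\|_p=O_p(a_n)
\qquad\text{and}\qquad
\|D^{(\beta)}\widehat J_n\|_p=O_p(1),
\]
then, for every integer $0\le r<\beta$,
\[
\|D^{(r)}\widehat J_n-D^{(r)}J\|_p=O_p\bigl(a_n^{(\beta-r)/\beta}\bigr).
\]
\end{theorem}

\begin{proof}
Put $e_n=\widehat J_n-J$. For large $n$, the step $h=a_n^{1/\beta}$ is at most $1/(2m)$. Applying \eqref{eq:bound} to $e_n$ for each $|\alpha|=r$ gives
\[
\|D^{(r)}e_n\|_p\le C\,a_n^{(\beta-r)/\beta}
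\Bigl(a_n^{-1}\|e_n\|_p+\|D^{(\beta)}\widehat J_n\|_p+\|D^{(\beta)}J\|_p\Bigr)
\]
whenever the right side is finite. Each term in parentheses is $O_p(1)$.
\end{proof}

The bounds \eqref{eq:UV} came from a change of variables in $\theta$. A change of variables in $y$ gives Corollary~1 of \citet{lin2026}.

\begin{corollary}
\label{cor:uniform}
Let $J\in C^\beta(\Theta)$ and $\|\widehat J_n-J\|_2=O_p(a_n)$, with $a_n$ as above.
\begin{enumerate}
\item[(i)] If $\|D^{(\beta)}\widehat J_n\|_\infty=O_p(1)$, then
$\|D^{(r)}\widehat J_n-D^{(r)}J\|_\infty=O_p\bigl(a_n^{2(\beta-r)/(2\beta+d)}\bigr)$.
\item[(ii)] If $\|D^{(\beta)}\widehat J_n\|_2=O_p(1)$ and $\beta>r+d/2$, then
$\|D^{(r)}\widehat J_n-D^{(r)}J\|_\infty=O_p\bigl(a_n^{(\beta-r-d/2)/\beta}\bigr)$.
\end{enumerate}
In both cases the derivatives of order $r$ have continuous versions whenever these norms are finite, and the rates hold for those versions at every point of $\Theta$.
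\end{corollary}

\begin{proof}
Take $s=\infty$ in (i) and $s=2$ in (ii), and put $\kappa=d/s$, so that $\kappa<m$. Let $f$ have finite norms $\|f\|_2$ and $\|D^{(\beta)}f\|_s$. For fixed $\theta$, the map $y\mapsto\theta+t(y-\theta)$ sends $\Theta$ into itself with Jacobian $t^d$. H\"older's inequality in $y$ therefore gives
\[
|U_tf(\theta)|\le Ct^{-r-d/2}\|f\|_2,
\qquad
|V_tf(\theta)|\le Ct^{-\kappa}\|D^{(\beta)}f\|_s.
\]
Since $t_1+\dots+t_m\ge(t_1\cdots t_m)^{1/m}$,
\[
\int_{[0,h]^m}(t_1+\dots+t_m)^{-\kappa}\,dt_1\cdots dt_m
\le\Bigl(\int_0^ht^{-\kappa/m}\,dt\Bigr)^m\le Ch^{m-\kappa}.
\]
Identity \eqref{eq:identity} now yields
\begin{equation}
\|D^\alpha f\|_\infty\le C\bigl(h^{-r-d/2}\|f\|_2+h^{m-\kappa}\|D^{(\beta)}f\|_s\bigr).
\label{eq:mixed}
\end{equation}
For $f=\widehat J_n-J$ and $h=a_n^{1/(\beta+d/2-\kappa)}$, both terms are $O_p\bigl(a_n^{(m-\kappa)/(\beta+d/2-\kappa)}\bigr)$. This is (i) when $\kappa=0$ and (ii) when $\kappa=d/2$.

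For the last assertion, substitute $z=\theta+t(y-\theta)$ in $U_tf$. Then $\theta$ appears only inside the smooth function $D^\alpha\varphi$, so $U_tf$ is continuous on $\Theta$. The integral in \eqref{eq:identity} is uniformly $O(h^{m-\kappa})$. Hence, as $h\to0$, the continuous sums in \eqref{eq:identity} converge uniformly on $\Theta$ to a version of $D^\alpha f$.
\end{proof}

\begin{remark}
Minimizing \eqref{eq:bound} and \eqref{eq:mixed} over $0<h\le1/(2m)$ recovers the three inequalities quoted in Lemma~1 of \citet{lin2026}, so their rate theory no longer depends on that citation. We do not reprove the Gagliardo--Nirenberg inequality for general triples of exponents, which the theory does not need.
\end{remark}

\subsection{Relationship with Earlier Arguments}

The proof joins two old ideas. Averaging against a bump function along segments that start at $\theta$ is the construction behind Sobolev's integral representation \citep{burenkov1998}. The related change of variables along segments appears in the interpolation error bounds of \citet{arcangeli1976}. The alternating binomial sum in \eqref{eq:identity} is a Richardson extrapolation. It is the device used in Jackson's theorem and in higher-order Steklov averages \citep{johnen1977,devore1993}. Moving derivatives onto a kernel and then balancing a bandwidth is also standard in nonparametric statistics.

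These two constructions are the closest earlier work, and each removes a difficulty of the other. Steklov averages translate the argument to $\theta+ty$, which may leave the domain. The contraction $\theta+t(y-\theta)$ never does, so one formula serves interior points, faces and corners. Sobolev's representation expands the function at the far end of each segment, which produces a polynomial part and a weakly singular remainder. The finite difference uses only values of $u$, so no polynomial appears, and the restriction $t\le1/2$ keeps the Jacobian away from zero.

In comparison with Section~\ref{subsec:existing}, the argument thus has no one-dimensional reduction, induction, covering, extension or polynomial inequality. No derivative of intermediate order appears in the bounds, so there is nothing to absorb and no need to assume that such derivatives are integrable. We have not found this combination used to prove the inequality, although in so old a subject we cannot exclude that it has been noticed.

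\section{Conclusion}
\label{sec:conclusion}

The rate-transfer theorem for LTD estimators follows from one finite difference of an average over segments. A likelihood-ratio calculation bounds the values of the average by the fitting error, and a pathwise calculation bounds the remainder by the highest derivatives. Choosing the step to balance the two gives the integrated, uniform and pointwise rates of \citet{lin2026}.

\end{document}
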